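# Closed-Form Continuous Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous neural network replaces the sum over hidden units by an integral. Le Roux and Bengio evaluated this integral for tanh units whose weights follow a piecewise affine curve, and found no other such parametrization. This article determines when a closed form exists, for tanh networks whose weights are an affine image, with free coefficients, of a fixed compactly supported measure. No regularity of the measure is assumed. The output is elementary exactly when one integral transform of the measure is rational, and a similar criterion decides whether it is differentially algebraic. For nonnegative output weights and curves that are piecewise Hölder with exponent above 1/2, the only elementary networks are finite sums of ordinary and affine units. With nonnegative output weights, polynomial pieces of degree two or more are not even differentially algebraic. An explicit curve shows that the exponent 1/2 is sharp. We also prove a tight bound on the number of curved directions that a closed form can have.

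## 1 Introduction

In (Le Roux and Bengio, 2007), networks with a continuum of hidden units were written, up to an output bias, as

$$f(x)=\int_E a(u)\tanh\big(V(u)\cdot\tilde x\big)\,du, \tag{1}$$

where $\tilde x=(x,1)$. The authors computed (1) for piecewise affine $V$, using the function $\ln\cosh$. They noted that polynomial pieces would converge faster but could not integrate them, and their conclusion reports no other integrable parametrization. We show that within a wide class of curves there is none, and we describe what lies outside that class.

Consider a parametrization $V(u)=V_0+\sum_{i=1}^n\phi_i(u)V_i$. The bounded measurable functions $\phi_i$ and the integrable function $a$ are fixed, and the vectors $V_i$ are free. Let $\mu$ be the image of $a(u)\,du$ under $\phi=(\phi_1,\dots,\phi_n)$. With $b=V_0\cdot\tilde x$ and $y_i=V_i\cdot\tilde x$, the output is

$$U_\mu(b,y)=\int\tanh(b+v\cdot y)\,d\mu(v). \tag{2}$$

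We call any compactly supported finite signed measure $\mu$ on $\mathbb R^n$ a *shape*, and $U_\mu$ its *unit*. A point mass gives an *ordinary unit*. The uniform law on a segment $[p,q]$ gives the *affine unit*

$$\frac{\ln\cosh(b+q\cdot y)-\ln\cosh(b+p\cdot y)}{(q-p)\cdot y}.$$

The unit determines the shape: as $b\to+\infty$, the coefficient of $e^{-2b}$ in (2) is $-2\int e^{-2v\cdot y}d\mu$.

What should count as a closed form? We use two standard notions for an analytic function $g(t)$.

- It is *elementary* if one of its germs lies in a field obtained from $\mathbb C(t)$ by finitely many adjunctions of algebraic functions, exponentials and logarithms.
- It is *differentially algebraic* (DA) if $A(g,g',\dots,g^{(r)})=0$ for a nonzero polynomial $A$ with constant coefficients. Letting $A$ depend polynomially on $t$ gives the same class.

The DA functions include the elementary functions, the polylogarithms, erf and the Bessel functions. They are closed under arithmetic, composition and integration (Ostrowski, 1920; Rubel, 1989).

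We call a function of several variables elementary, or DA, if this holds on every line that meets some fixed nonempty open set. Any finite formula built from functions of the corresponding kind qualifies: take an open set on which all its subexpressions are analytic.

We obtain three results.

1. The unit $U_\mu$ is DA if and only if $\int(z-v\cdot y)^{-k-1}d\mu(v)$ is rational in $(z,y)$ for some $k$. It is elementary if and only if $k=1$ works (Theorem 2).
2. A nonnegative shape carried by a set of zero area has an elementary unit only if the unit is a finite sum of ordinary and affine ones (Theorem 3). This covers Hölder curves of exponent above 1/2, and the conclusion fails at 1/2 (Proposition 1).
3. The closed form for a given $k$ uses polylogarithms of order at most $k$. Their algebraic arguments have at most $2k$ curved directions, and this is attained (Theorem 4).

Several ingredients are classical. Liouville's theory (Rosenlicht, 1972) treats indefinite integrals, and does not by itself exclude a formula for a definite integral such as (2). Proofs that a function is not DA usually rely on a functional equation or on the arithmetic of a series (Hölder, 1887; Ostrowski, 1920; Adamczewski, Dreyfus and Hardouin, 2021). For an arbitrary measure we use the periodic array of poles of tanh instead, which Fefferman (1994) and Vlačić and Bölcskei (2021) used to identify finite networks.

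On the constructive side, polylogarithms are known to integrate sigmoidal networks along segments; see for instance (Ibata et al., 2026). The transform in the first result is Fantappiè's, and its rationality for polytopes is studied in (Gravin et al., 2018). Our main contribution is the converse, that a closed form forces rationality. We know of no earlier result of this kind.

## 2 Units with one shape function

### 2.1 Core idea

In this section $n=1$ and $\mu$ is supported in $S=[-s,s]$. Its Cauchy transform

$$C(z)=\int\frac{d\mu(v)}{z-v}$$

is holomorphic off $S$. For a polynomial $p$, the function $p(\partial)C$ is the Cauchy transform of the distribution $p(\partial)\mu$. A distribution is, up to a constant factor, the jump of its Cauchy transform across the real axis. Hence $p(\partial)\mu$ has finite support if and only if $p(\partial)C$ extends meromorphically to $\mathbb C$, in which case $p(\partial)C$ is rational.

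For $y>0$, put $\omega=i\pi/y$. The partial fraction expansion of coth gives

$$\Sigma_y(z):=-y\,U_\mu\!\left(\tfrac{i\pi}2-yz,\;y\right)=\sum_{k\in\mathbb Z}C(z+k\omega). \tag{3}$$

Such series are summed symmetrically. This one converges locally uniformly on the connected set $\Omega_y=\mathbb C\setminus(S+\omega\mathbb Z)$.

When $y$ is small, the cuts $S+k\omega$ are far apart. We will show that the terms of (3) can then be varied independently inside a differential equation for their sum. This forces $C$ to satisfy a linear equation.

### 2.2 From a nonlinear equation to a linear one

**Theorem 1.** *Let $\mu$ be a shape on $\mathbb R$. The function $b\mapsto U_\mu(b,y)$ is DA for uncountably many $y$ if and only if $p(\partial)\mu$ has finite support for some nonzero polynomial $p$.*

*Proof.* If $p(\partial)\mu=\sum_jp_j(\partial)\delta_{v_j}$, with distinct $v_j$, then

$$p(-y\partial_b)\,U_\mu=\sum_jp_j(-y\partial_b)\tanh(b+yv_j). \tag{4}$$

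Thus $U_\mu(\cdot,y)$ is DA for all $y\ne0$. We prove the converse in four steps. Write $Jg=(g,g',\dots,g^{(r)})$ and $X=(X_0,\dots,X_r)$.

*Step 1: the size of the equation does not depend on $y$.* There are $r$ and $D\ge1$ such that, for uncountably many $y$, the monomials of degree at most $D$ in $JU_\mu(\cdot,y)$ are linearly dependent. Their Wronskian in $b$ is real analytic on $\mathbb R^2$, so it vanishes identically. The monomials are therefore dependent for every $y$.

By (3), for every $y>0$ there is a nonzero $A_y\in\mathbb C[X]$ of degree at most $D$ with

$$A_y(J\Sigma_y)=0\quad\text{on }\Omega_y.$$

Multiplying by a power of $X_0$, we may assume that the degree is exactly $D$. Let $B_y\ne0$ be the symmetric $D$-linear form associated with the part of degree $D$.

*Step 2: relations on a large disc are global.* For $s<R\le\infty$, let $\mathcal M_R$ be the field of meromorphic functions on $|z|<R$. Consider the $\mathcal M_R$-vector space

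$$W_R=\{G\in\mathcal M_R[X]:\ \deg G\le D,\ \ G(JC)=0\text{ on }\{|z|<R\}\setminus S\}.$$

Restriction to a smaller disc preserves linear independence, because a nonzero minor stays nonzero. So $\dim W_R$ is nonincreasing in $R$, and is constant on some interval $R_0\le R<\infty$.

Order the monomials. For $R\ge R_0$ finite, the reduced row echelon basis of $W_R$ restricts to that of $W_{R_0}$, by uniqueness. The coefficients of the latter basis therefore extend meromorphically to every disc. Hence $W_{R_0}$ is spanned over $\mathcal M_{R_0}$ by elements of $W_\infty$.

Let $\Lambda$ be the set of $\mathcal M_\infty$-linear forms on the polynomials of degree at most $D$ that vanish on $W_\infty$ and on the constant $1$. A form $L\in\Lambda$ assigns a meromorphic function to each monomial. Evaluating these at a point $z$ that is not a pole gives a linear form $L_z$ on complex polynomials of degree at most $D$. By the preceding paragraph,

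$$L_z(G_z)\equiv0\qquad\text{for all }L\in\Lambda,\ G\in W_{R_0}. \tag{5}$$

Put $e_L(z)=(L_z(X_0),\dots,L_z(X_r))$.

*Step 3: the terms are replaced one at a time.* Take $y$ with $|\omega|>R_0$, distinct integers $k_1,\dots,k_D$, and $L^1,\dots,L^D\in\Lambda$. The function

$$h(z)=\Sigma_y(z)-\sum_{i=1}^DC(z+k_i\omega)$$

is holomorphic across the $D$ selected cuts. Let $X^1,\dots,X^D$ be separate copies of $X$, and let $L^i$ act on $X^i$. For $0\le m\le D$, define a meromorphic function on $\Omega_y$ by

$$F_m(z)=\Big(\bigotimes_{i\le m}L^i_{z+k_i\omega}\Big)\,A_y\Big(\sum_{i\le m}X^i+\sum_{i>m}JC(z+k_i\omega)+Jh(z)\Big).$$

Step 1 says that $F_0=0$. Suppose that $F_{m-1}=0$. In the expression for $F_m$, apply only the first $m-1$ forms. This leaves a polynomial $G$ in $X^m$ of degree at most $D$.

As functions of $\zeta=z+k_m\omega$, the coefficients of $G$ are meromorphic on $|\zeta|<R_0$. Indeed, no other cut meets that disc, and the forms $L^i$ are meromorphic everywhere. Substituting $X^m=JC(\zeta)$ gives $F_{m-1}=0$, so $G\in W_{R_0}$. By (5), $F_m$ vanishes on the disc, and hence on $\Omega_y$.

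Thus $F_D=0$. Each $L^i$ annihilates constants, so a monomial contributes to $F_D$ only if it involves all $D$ copies of $X$. Its total degree is at most $D$, so it is then linear in each copy. We obtain

$$B_y\big(e_{L^1}(z+k_1\omega),\dots,e_{L^D}(z+k_D\omega)\big)=0. \tag{6}$$

The left side is meromorphic on $\mathbb C$, so (6) holds on all of $\mathbb C$, away from poles.

*Step 4: the vectors $e_L(z)$ lie in a fixed hyperplane.* Suppose instead that they span $\mathbb C^{r+1}$. Then there are $L_0,\dots,L_r\in\Lambda$ such that

$$\Delta(\zeta_0,\dots,\zeta_r)=\det\big[e_{L_0}(\zeta_0),\dots,e_{L_r}(\zeta_r)\big]$$

is not identically zero. On some nonempty open subset of $\mathbb R^{r+1}$, its entries are finite and it does not vanish. Choose $D$ rational points in this set, with all $D(r+1)$ coordinates distinct and nonzero. Write them as $(k_{i0},\dots,k_{ir})/N$, with integers $k_{il}$ and $N$.

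Each function $\omega\mapsto\Delta(k_{i0}\omega,\dots,k_{ir}\omega)$ is meromorphic and is nonzero at $1/N$. We can therefore choose $\omega=i\pi/y$, with $|\omega|>R_0$, such that for each $i$ the vectors $e_{L_l}(k_{il}\omega)$, $0\le l\le r$, are finite and form a basis. By (6) at $z=0$, the form $B_y$ vanishes whenever its $i$-th argument is taken from the $i$-th basis for every $i$. Hence $B_y=0$, a contradiction.

There are thus constants $c_0,\dots,c_r$, not all zero, such that $L(\sum c_lX_l)=0$ for every $L\in\Lambda$. By linear duality,

$$\sum c_lX_l\in W_\infty+\mathcal M_\infty\cdot1.$$

So $\sum c_lC^{(l)}$ extends meromorphically to $\mathbb C$, and $p(t)=\sum c_lt^l$ has the required property. □

The shapes in Theorem 1 consist of finitely many atoms and a density that is an exponential polynomial on each of finitely many intervals.

We say that a shape on $\mathbb R$ has *level $k$* if $\partial^k\mu$ has finite support. Equivalently, the pieces of the density are polynomials of degree less than $k$. Level $k$ implies level $k+1$.

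### 2.3 When is the unit elementary?

We use Liouville's theorem (Rosenlicht, 1972). Let $K$ be a differential field with constants $\mathbb C$. If $g\in K$ has a primitive in an elementary extension of $K$ with the same constants, then $g=u_0'+\sum_ic_iu_i'/u_i$, with finitely many $u_i\in K$ and $c_i\in\mathbb C$.

**Lemma 1.** *If $U_\mu(\cdot,y)$ is elementary for uncountably many $y$, then $\mu$ has level 1.*

*Proof.* Let $K$ be the field of quotients of exponential polynomials in $b$. A nonzero exponential polynomial solves a linear equation with constant coefficients, so its zeros have bounded multiplicity. By Liouville's theorem, if $g\in K$ has an elementary primitive, then the residues of $g$ take only finitely many values.

By Theorem 1, there is a monic $p$ of least degree such that $p(\partial)\mu=\sum_jp_j(\partial)\delta_{v_j}$. For each root $\lambda$ of $p$, some $p_j(\lambda)$ is nonzero. Otherwise we could cancel $\partial-\lambda$, which is injective on compactly supported distributions.

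Choose $y\ne0$ such that $U_\mu(\cdot,y)$ is elementary and $\lambda/y\notin\mathbb Q$ for every nonzero root $\lambda$. Let $g$ be the right side of (4), and let $h$ solve $p(y\partial_b)h=0$. Integration by parts gives a primitive of $hg$ that is bilinear in the derivatives of $h$ and $U_\mu$, and is therefore elementary. The residues of $hg$ are

$$\big(p_j(y\partial_b)h\big)(b_{jm}),\qquad b_{jm}=-yv_j+i\pi(m+\tfrac12),\quad m\in\mathbb Z.$$

If $\lambda\ne0$ is a root of $p$, take $h=e^{\lambda b/y}$. The residues $p_j(\lambda)e^{\lambda b_{jm}/y}$ then take infinitely many values. If $0$ is a multiple root, take $h=b$. The residues $p_j(0)b_{jm}+yp_j'(0)$ again take infinitely many values. Both cases are impossible, so $p(t)=1$ or $p(t)=t$. □

Infinitely many values of $y$ would not suffice. For $\phi(u)=\frac12\ln u$ on $[1,2]$ and rational $y$, a substitution makes the integrand rational, so the unit is elementary in $b$. Yet the shape has density $2e^{2v}$.

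### 2.4 Can exponential pieces occur?

Theorem 1 only varies the bias. Varying the overall gain as well removes the exponentials.

**Lemma 2.** *Suppose that $\mu$ satisfies the conditions of Theorem 1, and that $t\mapsto U_\mu(ct,t)$ is DA for uncountably many $c$. Then $\mu$ has finite level.*

*Proof.* Let the $v_j$ be the breakpoints and atoms of $\mu$. Let $\rho_j$ be the exponential polynomial giving the density to the right of $v_j$, minus the one giving it to the left. Then

$$C(z)=\sum_j\rho_j(z)\log(z-v_j)+\text{a meromorphic function on }\mathbb C.$$

Choose $c$ as in the hypothesis, such that the numbers $c+v_j$ are nonzero and have pairwise irrational ratios. The partial fraction expansion of tanh gives

$$F(t):=U_\mu(ct,t)=-\frac1t\sum_{m\text{ odd}}C\Big(\frac{i\pi m}{2t}-c\Big).$$

The points $t_{jm}=i\pi m/(2(c+v_j))$ are distinct and form a discrete set. The germ of $F$ at $1$ continues along every path avoiding them and $0$, since on such a path all but finitely many of the arguments stay far from $S$.

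Fix $j$. A loop that winds once around $t_{jm}$, and around none of the other excluded points, adds to $F$ the function

$$\psi_m(t)=-\frac{2\pi i}{t}\,\rho_j\Big(\frac{i\pi m}{2t}-c\Big),$$

which is single-valued on $\mathbb C\setminus\{0\}$.

Let $A(JF)=0$ be an equation of order $r$. By continuation, it is satisfied by every finite sum $F+\sum n_m\psi_m$ with integer $n_m$. Since $A$ is a polynomial, the same holds for complex $n_m$. If $r+1$ of the $\psi_m$ were linearly independent, their vectors $J\psi_m$ would span $\mathbb C^{r+1}$ at some point near $1$, forcing $A=0$.

The $\psi_m$ therefore span a finite-dimensional space. If $\rho_j$ contained an exponent $\lambda\ne0$, the functions $t\psi_m$ would be exponential polynomials in $1/t$ involving the infinitely many exponents $i\pi m\lambda/2$. Their span would then have infinite dimension. Hence every $\rho_j$ is a polynomial. □

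## 3 Units of arbitrary shape

### 3.1 Characterization

Let $\mu$ be a shape on $\mathbb R^n$, and let $\mu_y$ be its image under $v\mapsto v\cdot y$. We say that $\mu$ has *level $k$* if

$$R_k(z,y)=\int\frac{d\mu(v)}{(z-v\cdot y)^{k+1}},\qquad z\notin\mathbb R,\ y\in\mathbb R^n,$$

is a rational function of $(z,y)$. For $n=1$, this agrees with the earlier definition.

**Lemma 3.** *If $\mu_y$ has level $k$ for a set of $y$ that is not Lebesgue null, then $\mu$ has level $k$.*

*If $\mu$ has level $k$, then $R_k=P/Q$ with $P$ and $Q$ coprime and homogeneous, where $Q$ is monic in $z$ and has only real roots in $z$ for real $y$. Every linear image of $\mu$ then has level $k$.*

*Proof.* Expand $R_k=\sum_{m\ge1}c_m(y)z^{-m}$ at infinity. The $c_m$ are polynomials. Kronecker's criterion, valid over any field, says that such a series is rational if and only if the matrix $(c_{i+j+1})_{i,j\ge0}$ has finite rank. For some $N$, this rank is at most $N$ on a non-null set of $y$. All minors of size $N+1$ then vanish identically. The criterion over $\mathbb R(y)$ shows that $R_k$ is rational.

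For the second statement, we may assume $\mu\ne0$. Since $R_k$ is homogeneous, so are $P$ and $Q$. The integral is holomorphic near $(1,0)\in\mathbb C^{1+n}$, so $Q(1,0)\ne0$ and we can make $Q$ monic in $z$.

For real $y$ outside the zero set of the resultant of $P$ and $Q$, each root of $Q(\cdot,y)$ is a pole of $R_k(\cdot,y)$, and is therefore real. Continuity extends this to every real $y$. Finally, a linear image of $\mu$ corresponds to a linear substitution in $y$, which leaves the denominator monic. □

**Theorem 2.** *For any shape $\mu$, the unit $U_\mu$ is DA if and only if $\mu$ has finite level. It is elementary if and only if $\mu$ has level 1. At level $k$,*

$$U_\mu(b,y)=k!\sum_{\lambda:\,Q(\lambda,y)=0}\operatorname*{Res}_{z=\lambda}\ T_k(b+z)\,R_k(z,y), \tag{7}$$

*where $T_k$ is any $k$-fold primitive of tanh.*

*Proof.* Suppose that $U_\mu$ is DA on every line meeting an open box $I\times Y\subset\mathbb R\times\mathbb R^n$. Fix $y\in Y$. The function $U_{\mu_y}(b,t)=U_\mu(b,ty)$ is DA in $b$ for $t$ near $1$. Also, $U_{\mu_y}(ct,t)$ is DA in $t$ for $c\in I$. By Theorem 1 and Lemma 2, $\mu_y$ has finite level.

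One level is shared by a non-null set of $y$, so Lemma 3 shows that $\mu$ has finite level. If $U_\mu$ is elementary, Lemma 1 gives level 1 for every $y\in Y$, and Lemma 3 applies again.

Conversely, let $\mu$ have level $k$, and let $T$ be holomorphic near the real axis. Integrating Cauchy's formula for $T^{(k)}$ against $\mu_y$ gives

$$\int T^{(k)}(v\cdot y)\,d\mu(v)=k!\sum_\lambda\operatorname*{Res}_{z=\lambda}\ T(z)R_k(z,y). \tag{8}$$

This proves (7). Take an open set on which the distinct roots $\lambda_j(y)$ are analytic with constant multiplicities. There, (7) is a finite sum of algebraic functions of $y$ multiplied by terms $T_k^{(l)}(b+\lambda_j(y))$. It is therefore DA. For $k=1$ it is elementary, since we can take $T_1=\ln\cosh$. □

Up to a polynomial, $T_k(t)$ is a multiple of the polylogarithm $\mathrm{Li}_k(-e^{-2t})$. So if a unit can be expressed by any finite formula in DA special functions, it can be expressed with polylogarithms and elementary functions alone.

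### 3.2 Affine curves versus all other curves

**Theorem 3.** *Let $\mu\ge0$ be a shape carried by a set of zero two-dimensional Hausdorff measure, and let $k\ge1$. Then $\mu$ has level $k$ if and only if it is a finite sum of atoms and of measures on segments with polynomial densities of degree less than $k$.*

*Proof.* Every projection of such a sum has level $k$, so Lemma 3 gives one direction. For the other, the case $n=1$ is immediate. We first treat $n=2$, where $\mu$ is singular with respect to Lebesgue measure.

*The support lies on an algebraic curve.* This step follows the plane-wave method for hyperbolic equations (Atiyah, Bott and Gårding, 1970). Let $e_\theta=(\cos\theta,\sin\theta)$, and consider the Poisson integral

$$\Pi(x,\varepsilon)=\frac1{2\pi}\int\frac{\varepsilon\,d\mu(v)}{(\varepsilon^2+|x-v|^2)^{3/2}}.$$

Differentiate the identity $\int_0^{2\pi}(\varepsilon-iw\cdot e_\theta)^{-1}d\theta=2\pi(\varepsilon^2+|w|^2)^{-1/2}$ a total of $k$ times in $\varepsilon$. With $w=x-v$, this gives, for a constant $c_k$,

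$$\partial_\varepsilon^{k-1}\Pi(x,\varepsilon)=c_k\int_0^{2\pi}R_k(x\cdot e_\theta+i\varepsilon,\,e_\theta)\,d\theta. \tag{9}$$

Let $Q_0$ be the squarefree part of $Q$. A generic line meets the projective curve $Q_0=0$ transversally. Hence, for $x_0$ outside a proper algebraic set $\Gamma\subset\mathbb R^2$, the function $\theta\mapsto Q_0(x_0\cdot e_\theta,e_\theta)$ has only simple real zeros.

Work modulo $2\pi$. Choose a strip $|\operatorname{Im}\theta|\le\eta$ containing no other zeros, and surround the real zeros by disjoint discs inside it. For $(x,\varepsilon)$ near $(x_0,0)$, each disc contains exactly one zero of $Q_0(x\cdot e_\theta+i\varepsilon,e_\theta)$, and the strip contains no others. For $\varepsilon>0$ none is real, by Lemma 3.

Move the contour in (9) to $\operatorname{Im}\theta=\eta$. The new integral is bounded uniformly in $(x,\varepsilon)$. Each residue collected is an integral over the boundary of one of the fixed discs, so it is bounded as well.

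Thus $\partial_\varepsilon^{k-1}\Pi$ is bounded for $x$ near $x_0$ and $0<\varepsilon\le\varepsilon_0$. Integrating from $\varepsilon_0$ shows that $\Pi$ is bounded there. Since $\Pi(\cdot,\varepsilon)\to\mu$ weakly, $\mu$ has a bounded density near $x_0$. Being singular, it vanishes there. So $\mu$ is supported on $\Gamma$.

*Curved arcs carry only atoms.* Both coordinate projections have finitely many atoms and $\mu\ge0$, so $\mu$ has finitely many atoms. Let $\mu'$ be its non-atomic part. Apart from finitely many lines and points, $\Gamma$ is a countable union of analytic arcs of nonvanishing curvature.

Let $\gamma$ be such an arc, let $p\in\gamma$, and let $\ell$ be the tangent at $p$. For a constant $K$ and small $\delta$,

$$\mu'\big(\gamma\cap B(p,\delta)\big)\le\mu\{v:0<\operatorname{dist}(v,\ell)\le K\delta^2\}=O(\delta^2).$$

The last bound holds because the projection on the normal to $\ell$ has level $k$, and so consists of finitely many atoms and a bounded density. The distribution function of $\mu'$ along $\gamma$ therefore has derivative zero at every point, and $\mu'(\gamma)=0$. Hence $\mu$ is carried by finitely many lines.

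*Higher dimensions.* Apply the planar result to the projection of $\mu$ on each coordinate plane. It follows that $\mu$ is carried by finitely many affine subspaces whose projections on all coordinate planes have dimension at most one. Such subspaces are lines or points.

*The density on each line.* Let $\ell$ be one of these lines, with unit direction $y$. Choose a hyperplane $H=\{v\cdot\xi=c\}$ that contains $\ell$ and none of the other lines. For nonreal $z$, dominated convergence gives

$$\lim_{t\to\infty}R_k(z+tc,\;y+t\xi)=\int_H\frac{d\mu(v)}{(z-v\cdot y)^{k+1}}.$$

The expression under the limit is rational in $(z,t)$, so the limit is rational in $z$. The restrictions of $\mu$ to $H$ and to $\ell$ differ by finitely many atoms. Thus the restriction to $\ell$, viewed as a shape on $\mathbb R$, has level $k$. □

**Corollary 1.** *Let $E=[0,1]$, and let $a\ge0$ have positive integral.*

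*(i) Suppose that $\phi$ is Hölder with exponent greater than 1/2 on each of finitely many intervals covering $E$. Then the unit is elementary if and only if it is a finite linear combination of ordinary and affine units.*

*(ii) For $\phi(u)=(u,u^2,\dots,u^n)$ with $n\ge2$, the unit is not DA.*

*Proof.* A curve with Hölder exponent $\alpha$ has Hausdorff dimension at most $1/\alpha$. So (i) follows from Theorems 2 and 3. In (ii), the shape is nonzero, lies on a smooth curve, and gives no mass to any line. By Theorem 3 it has no finite level. □

These statements also apply to fixed weights. Suppose that $V_0,\dots,V_n$, with their bias coordinates removed, are linearly independent. Then the affine map $x\mapsto(b,y)$ has an affine right inverse through any given input, so a closed form for $f$ would give one for $U_\mu$.

For example, let $w_0,w_1,w_2$ be linearly independent. The function

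$$f(x)=\int_0^1\tanh\big((w_0+uw_1+u^2w_2)\cdot x\big)\,du$$

agrees on no open set with a finite feedforward network, of any depth, whose activations are piecewise DA with finitely many pieces. This includes tanh, ReLU, softplus and GELU networks.

### 3.3 Is the regularity of the curve necessary?

**Proposition 1.** *There is a curve $\phi:[0,1]\to\mathbb R^2$, Hölder with exponent 1/2, such that*

$$\int_0^1\tanh\big(b+\phi(u)\cdot y\big)\,du=\frac1{2|y|}\ln\frac{\cosh(b+|y|)}{\cosh(b-|y|)}\qquad(y\ne0). \tag{10}$$

*This unit is not a finite linear combination of ordinary and affine units.*

*Proof.* Hilbert's curve $(H_1,H_2):[0,1]\to[0,1]^2$ is Hölder with exponent 1/2 and sends length to area (Sagan, 1994). Put $r=\max(H_1,H_2)$ and $m=\min(H_1,H_2)$. Identify $\mathbb R^2$ with $\mathbb C$ and define

$$\phi=r\sqrt{2-r^2}\;e^{2\pi im/r},$$

with $\phi=0$ when $r=0$. This expression has bounded derivatives on the triangle $0\le m\le r\le1$, so $\phi$ is Hölder with exponent 1/2.

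For uniform $u$, the variables $r^2$ and $m/r$ are independent and uniform on $[0,1]$. Hence $(\phi,1-r^2)$ is uniform on the upper unit hemisphere. So $\phi$ has the law of the first two coordinates of a uniform point on the sphere. By Archimedes' theorem, $\phi\cdot y$ is uniform on $[-|y|,|y|]$, which gives (10).

The shape has a density in the plane, and the unit determines the shape. This proves the last assertion. □

### 3.4 How much curvature can a closed form have?

For an affine unit, the roots $\lambda_j(y)$ in (7) are linear. In (10) we have $R_1=1/(z^2-|y|^2)$, and the roots $\pm|y|$ are curved. The level limits the number of curved directions.

**Theorem 4.** *Let $\mu$ be a shape of level $k$, possibly signed. Every analytic root $\lambda(y)$ of $Q$ has a Hessian of rank at most $2k$. For every $k$, equality is attained by a probability measure.*

*Proof.* Let $\varrho$ be the maximal rank of the Hessian of $\lambda$. Choose a ball on which this rank is attained, $P$ and $Q$ have no common root in $z$, and the distinct roots $\lambda_1=\lambda,\lambda_2,\dots$ are analytic with constant multiplicities. Formula (8) with $T(z)=e^{itz}/(it)^k$ gives

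$$\int e^{itv\cdot y}d\mu(v)=t^{-k}\sum_je^{it\lambda_j(y)}g_j(t,y).$$

Here the $g_j$ are nonzero polynomials in $t$ with analytic coefficients. Choose a smooth $\chi$, compactly supported in the ball, such that the polynomial $\int\chi(y)g_1(t,y)\,dy$ is nonzero. Set

$$I(t)=\iint\chi(y)\,e^{it(v\cdot y-\lambda(y))}\,dy\,d\mu(v).$$

By homogeneity, $y\cdot\nabla(\lambda_j-\lambda)=\lambda_j-\lambda\ne0$ for $j\ne1$. These phases have no stationary point, so their contributions decay faster than any power of $t$. Thus $|I(t)|\ge ct^{-k}$ for some $c>0$ and all large $t$.

On the other hand, when the Hessian of $\lambda$ has rank at least $\varrho$ on the support of $\chi$, the inner integral is $O(t^{-\varrho/2})$ uniformly in $v$ (Littman, 1963). Since $\mu$ is finite, $\varrho\le2k$.

For equality, identify $\mathbb R^n$ with the Hermitian matrices of size $k+1$. Let $\mu$ be the law of $\psi\psi^*$, where $\psi$ is uniform on the unit sphere of $\mathbb C^{k+1}$. Its projections are the numerical shadows of (Dunkl et al., 2011; Gallay and Serre, 2012). The vector $(|\psi_j|^2)_j$ is uniform on the simplex. Diagonalizing $y$ and applying the Hermite–Genocchi formula gives

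$$R_k(z,y)=\frac1{\det(zI-y)}.$$

At a diagonal matrix with distinct eigenvalues, the Hessian of the largest eigenvalue $\lambda_1$ is the quadratic form $h\mapsto2\sum_{j>1}|h_{1j}|^2/(\lambda_1-\lambda_j)$. Its rank is $2k$. □

## 4 Conclusions, Discussion, Future Work

For tanh units with a fixed compactly supported shape and free affine coefficients, the existence of a closed form reduces to the rationality of one transform. Among curves with nonnegative output weight and Hölder exponent above 1/2, the ordinary and affine units of Le Roux and Bengio generate every elementary case. Allowing all DA special functions adds only polynomial densities on straight segments. At exponent 1/2 new elementary units appear, but their algebraic arguments have at most two curved directions.

These results concern exact formulas, and place no limit on numerical quadrature. They also allow accidental formulas at special parameter values, such as those of Section 2.3.

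Two questions remain. Our proof of Theorem 3 uses positivity, and we have not treated signed shapes there. It would also be useful to know which polynomials $Q$ arise from nonnegative shapes of level 1, since each would provide an elementary unit that can be trained without quadrature.
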